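\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[a4paper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\supp}{\mathrm{supp}\,}
\newcommand{\Ps}{P^\star}
\newcommand{\Ph}{\widehat P}
\newcommand{\om}{\omega}
\newcommand{\eps}{\epsilon}

\title{Effective Radius of Sample-Supported Wasserstein Ambiguity Sets\\ with Independent Discrete Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract.} The distributionally robust stochastic decomposition (DRSD) method of Gangammanavar and Bansal replaces a Wasserstein ball of fixed radius $\eps$ by a ball of distributions supported on the $k$ observations seen so far. We determine how much robustness this replacement retains when the random vector has $d$ independent, identically distributed, finitely valued components, the norm is the normalized $\ell_1$-norm, and $d\to\infty$. For $k\le e^{Rd}$ and any fixed recourse function, the sampled worst case is, with high probability, at most the true worst case at radius $\Psi(\eps,R)+o(1)$. Here $\Psi$ is the value of a one-dimensional transport problem with information budget $R$, and no smaller radius has this property. For fair binary components and $\eps\le 1/4$, the full radius is first reached at $k=2^{d/2+o(d)}$. At any smaller exponent, DRSD stays at a suboptimal decision on an instance with one first-stage variable. We then consider all procedures that give valid lower confidence bounds without knowing the support. When the recourse cost is the mean of fair binary components and $1/4\le\eps<1/2$, we find the optimal sample size exponent. The exponent of the DRSD ambiguity set is a relative entropy plus a mutual information. The optimal exponent has the same relative entropy and exactly half the mutual information.

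\section{Introduction}\label{sect:intro}
A two-stage distributionally robust linear program (2-DRLP) has the form
\begin{align}\label{eq:drlp}
\min_{x\in\mathcal X}\Big\{c^\top x+\max_{\nu\in\mathfrak P}\E_\nu[Q(x,\tilde\om)]\Big\},\qquad
Q(x,\om)=\min\{g^\top y\mid Wy=r(\om)-T(\om)x,\ y\ge0\}.
\end{align}
A common choice for the ambiguity set $\mathfrak P$ is a ball of radius $\eps$ around a distribution $\Ps$ in the Wasserstein metric $d_{\rm w}$ of order one. To write this ball down, one must know the sample space $\Omega$, since $\Omega$ determines where probability mass may be moved.

The DRSD method of Gangammanavar and Bansal \cite{GB} is designed to work without that knowledge. In iteration $k$ it uses the ball of radius $\eps$ around the empirical distribution $\Ph^k$, and it allows mass to move only between observations. For a distribution $P$ on a finite set $\Omega$ and a function $Q:\Omega\to\mathbb R$, let
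\begin{align}\label{eq:V}
V(P,Q,\eps)=\max\{\E_\nu[Q]\mid \supp\nu\subseteq\supp P,\ d_{\rm w}(\nu,P)\le\eps\}.
\end{align}
When $\supp\Ps=\Omega$, the true worst-case recourse cost is $V(\Ps,Q(x,\cdot),\eps)$. The cuts of DRSD are lower bounds on $V(\Ph^k,Q(x,\cdot),\eps)$. Proposition 2.2 and Theorem 4.4 of \cite{GB} concern the limit $k\to\infty$.

The method is intended for very large sample spaces. The experiments in \cite{GB}, which use moment sets, have up to $10^{81}$ scenarios and stop after some hundreds of observations on average. This raises two questions about the Wasserstein version. How robust is the problem being solved when $k$ is far below $|\Omega|$? Can another procedure certify more from the same observations?

\subsection{Contributions}
Our results assume i.i.d.\ finitely valued components and the normalized $\ell_1$-norm. They are asymptotic in the number $d$ of components.
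\begin{enumerate}
\item \emph{The Effective Radius}: We identify the smallest radius $\Psi(\eps,R)$ at which the true worst case dominates the sampled one, for every fixed recourse function, when $k\le e^{Rd}$ (Theorem \ref{thm:radius}). This radius tends to zero with $R$. For components that are uniform on $m$ values and small $\eps$, it equals $\eps$ if and only if $e^R\ge m/(m!)^{1/m}$ (Corollary \ref{cor:threshold}).
\item \emph{A Lower Bound for DRSD}: For fair binary components and any $R$ below the threshold, we give an instance with one first-stage variable and one second-stage constraint on which the incumbent has a constant optimality gap in all iterations from $2$ to $e^{Rd}$ (Proposition \ref{prop:drsd}).
\item \emph{The Limit of Any Improvement}: A lower confidence bound that is valid for every distribution can at most double the budget $R$ (Proposition \ref{prop:square}). For the mean of fair binary components and $1/4\le\eps<1/2$, we determine the best exponent exactly (Theorem \ref{thm:optimal}). At $\eps=1/4$, the DRSD ambiguity set needs $2^{d/2+o(d)}$ observations to reach the true value, whereas the best procedure needs $2^{(0.344\ldots)d+o(d)}$.
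\end{enumerate}

\subsection{Related work}
DRSD extends the stochastic decomposition method of Higle and Sen \cite{HS}. The closest quantitative results that we know are those of Liu, Pichler and Xu \cite{LPX} and Chen, Sun and Xu \cite{CSX} on discretized ambiguity sets. They bound the error from above in terms of how closely the discretization approximates the sample space or the distribution. Such bounds do not identify the problem that is solved with a given sample, and they do not exclude better procedures. Blanchet and Kang \cite{BK} also restrict transport to sampled points, for inference with a vanishing radius in fixed dimension.

For Wasserstein balls on a known sample space, finite-sample guarantees appear in \cite{MEK}, and Gao \cite{Gao} shows that they need not suffer from the dimension. In our setting too, if mass could move to any point of $\Omega$, the error for a fixed bounded $Q$ would be $O(k^{-1/2})$. The loss studied here therefore comes from the restriction on the support.

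Our formula for $\Psi$ constrains the relative entropy of a coupling with respect to a product measure. The same quantity is added by design in Sinkhorn ambiguity sets \cite{WGX,CMF}, and a related constraint is studied in \cite{BWO}. Here it arises from sampling.

Three ideas in the proofs come from other areas. The attainability of $\Psi$ is a random coding argument from rate-distortion theory; see \cite{DK}. Proposition \ref{prop:tensor} extends the tensorization of Lipschitz moment generating functions used by Alon, Boppana and Spencer \cite{ABS}, which is its case $\lambda=0$. The birthday argument and the collision count in \S\ref{sect:any} adapt methods from uniformity testing \cite{GR,BFRSW}.

\subsubsection*{Organization}
In \S\ref{sect:blocks}, we define $\Psi$ and prove the inequality behind our upper bound. We establish the effective radius and apply it to DRSD in \S\ref{sect:radius}. Arbitrary procedures are treated in \S\ref{sect:any}, and \S\ref{sect:conclusion} concludes. Two auxiliary proofs are in Appendix \ref{sect:proofs}.

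\subsubsection*{Notations and Definitions}
Logarithms are natural, $h(p)=-p\ln p-(1-p)\ln(1-p)$, and $z_+=\max\{z,0\}$. We write $\KL$ for relative entropy and $\E[Q]$ for $\E_{\Ps}[Q]$. Linear programming duality gives
\begin{align}\label{eq:dual}
V(P,Q,\eps)=\min_{\lambda\ge0}\Big\{\lambda\eps+\E_P\Big[\max_{\om'\in\supp P}\big(Q(\om')-\lambda\|\tilde\om-\om'\|\big)\Big]\Big\}.
\end{align}
We also use the Kantorovich--Rubinstein formula: $d_{\rm w}(\nu,\mu)$ is the maximum of $\E_\nu[\varphi]-\E_\mu[\varphi]$ over $1$-Lipschitz functions $\varphi$. A maximizer is called a \emph{potential}.

\section{Transport with an Information Budget}\label{sect:blocks}
The following assumptions hold throughout.
\begin{enumerate}[label=(A\arabic*)]
\item $\Omega=\Xi^d$ and $\Ps=\mu^{\otimes d}$. Here $\Xi\subset[0,1]$ is a fixed finite set with at least two points, and $\mu$ is a fixed distribution with support $\Xi$.
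\item The norm is $\|\om\|=d^{-1}\sum_i|\om_i|$, and the radius $\eps>0$ does not depend on $d$ or $k$.
\item The observations $\om^1,\om^2,\ldots$ are independent. Their distribution is $\Ps$ unless stated otherwise.
\end{enumerate}
The \emph{binary case} is $\Xi=\{0,1\}$ with $\mu$ uniform. In that case we write $s(\om)=d^{-1}\sum_i\om_i$.

By the bounded differences inequality \cite{McD}, every $\lambda$-Lipschitz function $u$ on $\Omega$ satisfies
\begin{align}\label{eq:mcd}
\Ps(u>\E[u]+\eta)\le \exp(-2\eta^2d/\lambda^2)\qquad(\eta,\lambda>0).
\end{align}

\subsection{One Component}
Let $\pi$ be a distribution of $(X,Y)$ on $\Xi\times\Xi$ with first marginal $\mu$, and let $\nu$ be its second marginal. We attach to $\pi$ its cost, its information and its displacement:
\[
D=\E_\pi|X-Y|,\qquad J=\KL(\pi\,\|\,\mu\otimes\mu),\qquad a=d_{\rm w}(\nu,\mu).
\]
Note that $J$ is the sum of $\KL(\nu\|\mu)$ and the mutual information of $X$ and $Y$. Let $\mathcal K$ be the convex hull of all such triples $(D,J,a)$. This set is compact. For $R>0$, define
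\begin{align}\label{eq:Psi}
\Psi(\eps,R)=\max\{ta\mid (D,J,a)\in\mathcal K,\ t\in[0,1],\ J\le R,\ tD\le\eps\}.
\end{align}
The variable $t$ is the fraction of mass that moves. It scales the cost but not the information, because a destination must occur in the sample however little mass is sent to it.

We have $a\le D$ on $\mathcal K$. Pinsker's inequality and the concavity of the square root give $a\le\sqrt{J/2}$ on $\mathcal K$. Hence
\begin{align}\label{eq:simple}
\Psi(\eps,R)\le\min\{\eps,\sqrt{R/2}\}.
\end{align}
The function $\Psi$ is nondecreasing in $R$ and, by compactness, right-continuous in $R$.

For $\lambda\ge0$ and $\tau>0$, let
\begin{align}\label{eq:Gamma}
\Gamma(\lambda,\tau)=\max_{\varphi\ 1\text{-Lipschitz}}\ \sum_{x\in\Xi}\mu(x)\Big[\tau\ln\sum_{y\in\Xi}\mu(y)e^{(\varphi(y)-\lambda|x-y|)/\tau}-\varphi(x)\Big].
\end{align}

\begin{proposition}\label{prop:dualPsi}
For $\eps,R>0$, we have $\Psi(\eps,R)=\inf_{\lambda\ge0,\,\tau>0}\{\lambda\eps+(\tau R+\Gamma(\lambda,\tau))_+\}$.
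\end{proposition}
\begin{proof}
See Appendix \ref{sect:proofs}.
\end{proof}

\subsection{Many Components}
To bound the inner maximum in \eqref{eq:dual} over a random sample, we use the smoothed maximum
\[
(Su)(\om)=\frac{\tau}{d}\ln\sum_{\om'\in\Omega}\Ps(\om')\exp\Big(\frac d\tau\big(u(\om')-\lambda\|\om-\om'\|\big)\Big).
\]
The next result shows that a function which couples the components gains no more from this operation than a separable function can.

\begin{proposition}\label{prop:tensor}
If $u:\Omega\to\mathbb R$ is $1$-Lipschitz, then $Su$ is $\lambda$-Lipschitz and $\E[Su]\le\E[u]+\Gamma(\lambda,\tau)$.
\end{proposition}
\begin{proof}
The logarithm of a weighted sum of exponentials changes by at most the largest change in an exponent. This gives the first claim.

Let $\om[i,y]$ denote $\om$ with its $i$th component replaced by $y$. Put $u_0=u$ and
\[
u_i(\om)=\frac\tau d\ln\sum_{y\in\Xi}\mu(y)\exp\Big(\frac{d\,u_{i-1}(\om[i,y])-\lambda|\om_i-y|}{\tau}\Big),\qquad i=1,\ldots,d.
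\]
Then $u_d=Su$. By the observation above, step $i$ does not increase the Lipschitz constant in any component other than $i$. Hence $\varphi(y)=d\,u_{i-1}(\om[i,y])$ is $1$-Lipschitz on $\Xi$ for every $\om$. Fix all components except the $i$th, which then still has distribution $\mu$. By \eqref{eq:Gamma}, the conditional mean of $u_i-u_{i-1}$ is at most $\Gamma(\lambda,\tau)/d$. Taking expectations and summing over $i$ completes the proof.
\end{proof}

\section{Effective Radius of the Approximate Ambiguity Set}\label{sect:radius}
Part (a) of the following theorem places no regularity condition on the recourse function, and its constants do not depend on that function.

\begin{theorem}\label{thm:radius}
Fix $\eps,R,\delta>0$ and let $\Psi=\Psi(\eps,R)$.
\begin{enumerate}[label=(\alph*)]
\item There are $b>0$ and $d_0$ such that, for all $d\ge d_0$, all $Q:\Omega\to\mathbb R$ and all $1\le k\le e^{Rd}$,
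\[
\Prob\big[V(\Ph^k,Q,\eps)\le V(\Ps,Q,\Psi+\delta)\big]\ge1-e^{-bd}.
\]
\item There are $1$-Lipschitz functions $Q_d(\om)=d^{-1}\sum_i\varphi_i(\om_i)$ with values in $[0,1]$ such that, for $k=\lfloor e^{Rd}\rfloor$,
\[
\Prob\big[V(\Ph^k,Q_d,\eps)\ge\E[Q_d]+\Psi-\delta\big]\to1.
\]
In the binary case one may take $Q_d=s$.
\end{enumerate}
\end{theorem}

Since $V(\Ps,Q_d,\eps')\le\E[Q_d]+\eps'$ for every $\eps'$, part (b) shows that $\Psi$ cannot be lowered in part (a). The function $Q_d$ is the recourse function $\min\{y_1\mid y_1-y_2=r(\om),\,y\ge0\}$ with $r=Q_d$. This right-hand side is separable in $\om$, and it is linear in the binary case.

\begin{proof}
(a) We first reduce to Lipschitz functions. Let $\lambda^*$ attain the minimum in \eqref{eq:dual} for $V(\Ps,Q,\Psi+\delta)$, and put
\[
F(\om)=\max_{\om'\in\Omega}\big(Q(\om')-\lambda^*\|\om-\om'\|\big).
\]
If $\lambda^*=0$, then $V(\Ps,Q,\Psi+\delta)=\max Q$ and the claim is trivial. Otherwise $u=(F-\E[F])/\lambda^*$ is $1$-Lipschitz, has mean zero, and satisfies $|u|\le1$. Since $Q\le F$,
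\[
V(\Ph^k,Q,\eps)\le\E[F]+\lambda^*V(\Ph^k,u,\eps),\qquad V(\Ps,Q,\Psi+\delta)=\E[F]+\lambda^*(\Psi+\delta).
\]
It therefore suffices to show that $V(\Ph^k,u,\eps)\le\Psi+\delta$ with the stated probability.

Let $\eta=\delta/4$. By Proposition \ref{prop:dualPsi}, there are $\lambda\ge0$ and $\tau>0$, independent of $u$, $k$ and $d$, such that $\lambda\eps+(\tau R+\Gamma)_+\le\Psi+\eta$ with $\Gamma=\Gamma(\lambda,\tau)$. Let
\[
Z_i=\max_{j\le k}\big(u(\om^j)-\lambda\|\om^i-\om^j\|\big).
\]
For $j\ne i$, Markov's inequality conditional on $\om^i$ gives
\[
\Prob\big[u(\om^j)-\lambda\|\om^i-\om^j\|>(Su)(\om^i)+\tau R+\eta\big]\le e^{-Rd-\eta d/\tau}.
\]
The union of these events over $j\ne i$ has probability at most $e^{-\eta d/\tau}$. By Proposition \ref{prop:tensor} and \eqref{eq:mcd}, the event $(Su)(\om^i)>\Gamma+\eta$ has exponentially small probability. So does the event $u(\om^i)>\eta$, which accounts for $j=i$. Thus, for some $b'>0$ depending only on $\eta,\lambda,\tau$,
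\[
\Prob[Z_i>(\tau R+\Gamma)_++2\eta]\le3e^{-b'd}.
\]
With probability at least $1-3e^{-b'd}/\eta$, at most $\eta k$ indices $i$ exceed this level. All $Z_i$ are at most $1$. On this event, \eqref{eq:dual} yields
\[
V(\Ph^k,u,\eps)\le\lambda\eps+\frac1k\sum_iZ_i\le\lambda\eps+(\tau R+\Gamma)_++3\eta\le\Psi+\delta .
\]

(b) Start from a maximizer in \eqref{eq:Psi}. Decrease $t$ slightly, and mix in a small amount of the triple of $\mu\otimes\mu$, which has $J=0$. This gives $(D,J,a)\in\mathcal K$, $t\in[0,1]$ and $\eta>0$ with
\[
J+\eta<R,\qquad t(D+\eta)\le\eps,\qquad t(a-\eta)\ge\Psi-\delta/2.
\]
The triple is a convex combination of the triples of finitely many couplings. Assign one of these couplings, $\pi_i$, to each component $i$, in proportions that converge to the weights of the combination. Let $\varphi_i:\Xi\to[0,1]$ be a potential for the marginals of $\pi_i$, and let $\Pi=\bigotimes_i\pi_i$. In the binary case, exchanging $0$ and $1$ preserves the triple of a coupling. We may then assume that every second marginal has mean at least $1/2$ and take $\varphi_i(y)=y$.

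Call $\om'$ a \emph{partner} of $\om$ if
\[
\|\om-\om'\|\le D+\eta,\qquad Q_d(\om')\ge\E[Q_d]+a-\eta,\qquad \Pi(\om,\om')\le e^{(J+\eta)d}\Ps(\om)\Ps(\om').
\]
By the law of large numbers, these conditions hold with $\Pi$-probability $1-o(1)$. Hence, for all $\om$ outside a set of $\Ps$-measure $o(1)$, the partners of $\om$ have measure at least $1/2$ under $\Pi(\cdot\mid\om)$. By the third condition, they have $\Ps$-measure at least $e^{-(J+\eta)d}/2$.

Since $J+\eta<R$, a given observation has a partner among the other $k-1$ with probability $1-o(1)$. So, with probability $1-o(1)$, all but $o(k)$ observations have one. Move a fraction $t$ of the mass of each such observation to a partner. The cost is at most $t(D+\eta)\le\eps$. The new mean of $Q_d$ is at least
\[
(1-t)\E_{\Ph^k}[Q_d]+t(\E[Q_d]+a-\eta)-o(1).
\]
The claim follows because $\E_{\Ph^k}[Q_d]-\E[Q_d]\to0$ in probability.
\end{proof}

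Part (a) carries over to optimal values, whatever the first-stage dimension. Apply it to $Q(x,\cdot)$, where $x$ is optimal for \eqref{eq:drlp} at radius $\Psi+\delta$. With probability at least $1-e^{-bd}$, the optimal value of the sampled problem at radius $\eps$ is then at most the true optimal value at radius $\Psi+\delta$. In particular, by \eqref{eq:simple}, when $\ln k=o(d)$ the sampled problem is eventually less conservative than the true problem at any fixed positive radius.

\subsection{Thresholds for the Full Radius}
In the binary case, consider the coupling that keeps every $1$ and turns a $0$ into a $1$ with probability $2a$, where $0\le a\le 1/2$. Its cost and its displacement both equal $a$. Its information is the sum of
\begin{align}\label{eq:AI}
A(a)=\ln2-h(\tfrac12+a)\qquad\text{and}\qquad I(a)=h(\tfrac12+a)-\tfrac12h(2a).
\end{align}
These are, respectively, the relative entropy of the second marginal and the mutual information.

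\begin{corollary}\label{cor:threshold}
\begin{enumerate}[label=(\alph*)]
\item Let $\mu$ be uniform on $m$ points, and let $R_m=\ln m-\frac1m\ln m!$. If $R<R_m$, then $\Psi(\eps,R)<\eps$ for all $\eps>0$. If $R\ge R_m$, then $\Psi(\eps,R)=\eps$ for all sufficiently small $\eps$.
\item In the binary case with $0<\eps\le1/2$, let $\bar\eps=\max\{\eps,1/4\}$. Then $\Psi(\eps,R)=\eps$ if and only if $R\ge A(\bar\eps)+I(\bar\eps)$. Moreover $V(\Ps,s,\eps)=\frac12+\eps$, while $V(\Ph^k,s,\eps)\to\frac12+\Psi(\eps,R)$ in probability for $k=\lfloor e^{Rd}\rfloor$.
\end{enumerate}
\end{corollary}
\begin{proof}
Because $a\le D$, we have $\Psi=\eps$ if and only if $\mathcal K$ contains a triple with $a=D\ge\eps$ and $J\le R$. Such a triple is a convex combination of triples of couplings that each satisfy $a=D$.

(a) Let $\pi$ satisfy $a=D$, and let $\varphi$ be a potential. Then $\varphi(Y)-\varphi(X)=|X-Y|$ almost surely, so $Y=X$ or $\varphi(Y)>\varphi(X)$. List $\Xi$ in nonincreasing order of $\varphi$. When $X$ is the $j$th point, $Y$ takes at most $j$ values. Hence $J\ge\frac1m\sum_{j=1}^m\ln(m/j)=R_m$. Conversely, taking $Y$ uniform on $\{y\in\Xi\mid y\ge X\}$ gives $a=D>0$ and $J=R_m$.

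(b) A coupling with $a=D$ moves mass in one direction only, so its information is $A(a)+I(a)=\ln2-\frac12h(2a)$. This function is convex and is minimized at $a=1/4$, which gives the threshold. Applying the coupling with $a=\eps$ to each component shows that $V(\Ps,s,\eps)\ge\frac12+\eps$. The reverse inequality holds because $s$ is $1$-Lipschitz. The limit follows from Theorem \ref{thm:radius}.
\end{proof}

\subsection{An Instance for DRSD}
We recall the steps of DRSD \cite[\S3]{GB}, started with an empty sample. Iteration $k$ minimizes the current model $f^{k-1}$ to obtain a candidate $x^k$, and then draws $\om^k$. It solves the second stage for $\om^k$ at $x^k$ and at the incumbent $\hat x^{k-1}$, and stores the dual solutions. At each of these two points, it selects the best stored dual solution for every observation and averages the resulting affine functions under a worst-case distribution. These two cuts, together with the older cuts multiplied by $(k-1)/k$, define $f^k$. The candidate becomes the incumbent if
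\begin{align}\label{eq:incumbent}
f^k(x^k)-f^k(\hat x^{k-1})<\gamma\,[f^{k-1}(x^k)-f^{k-1}(\hat x^{k-1})].
\end{align}

\begin{proposition}\label{prop:drsd}
In the binary case, fix $0<\eps\le1/2$, $\gamma\in(0,1)$ and $0<R<A(\bar\eps)+I(\bar\eps)$. Let $\Psi=\Psi(\eps,R)$. Consider \eqref{eq:drlp} with $\mathcal X=[0,1]$, $c=\frac12(1+\eps+\Psi)$ and
\[
Q(x,\om)=\min\{y_1\mid y_1-y_2=1+s(\om)-s(\om)x,\ y\ge0\}.
\]
The unique optimal solution is $x=1$, and $x=0$ has optimality gap $(\eps-\Psi)/2>0$. With probability tending to one, for any starting point and any tie-breaking, DRSD has $x^k=\hat x^k=0$ in every iteration $2\le k\le e^{Rd}$ that it performs.
\end{proposition}
\begin{proof}
We have $Q(x,\om)=1+(1-x)s(\om)$. The true objective is therefore affine with slope $c-\frac12-\eps=-(\eps-\Psi)/2$, which is negative by Corollary \ref{cor:threshold}.

Write $V_j=V(\Ph^j,s,\eps)$ and $K=\lfloor e^{Rd}\rfloor$. If $\nu$ is feasible for $V_j$ and $j\le j'$, then $(j\nu+\sum_{j<i\le j'}\delta_{\om^i})/j'$ is feasible for $V_{j'}$, as in \cite[Proposition 2.2]{GB}. Hence $jV_j\le j'V_{j'}$. Choose $\eta>0$ with $(1+\eta)(\frac12+\Psi+\eta)<c$. Every $j\le K$ satisfies $j\le j'\le(1+\eta)j$ for one of the $O(d)$ numbers $j'=\min\{K,\lfloor(1+\eta)^l\rfloor\}$. Applying Theorem \ref{thm:radius}(a) at these sample sizes gives $\max_{j\le K}V_j<c$ with probability $1-o(1)$. Assume this event.

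The dual feasible region is $[0,1]$, and the optimal dual solution is always $1$. A cut created in iteration $j$ therefore appears in iteration $k$ as $(j/k)(1+(1-x)v)$ with $0\le v\le V_j$. All slopes of $f^k$ are positive for $1\le k\le K$, so $x^k=0$ for $2\le k\le K$.

It remains to check that $\hat x^2=0$. We have $f^j(x)=cx+1+(1-x)V_j$ for $j=1,2$. If $\hat x^1>0$, then \eqref{eq:incumbent} for $k=2$ reads $c-V_2>\gamma(c-V_1)$. This holds with probability $1-o(1)$, since $V_1$ and $V_2$ tend to $1/2$ in probability and $c>1/2$.
\end{proof}

\section{Sample Size Analysis for Arbitrary Procedures}\label{sect:any}
We now allow any use of the observations, but keep the premise of \cite{GB} that the support is unknown. Fix $Q$ and $\eps$. A \emph{certificate} is a possibly randomized function $L$ of $\om^1,\ldots,\om^k$ such that
\begin{align}\label{eq:cert}
\Prob_P[L\le V(P,Q,\eps)]\ge0.9\qquad\text{for every distribution $P$ on $\Omega$},
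\end{align}
where the observations are drawn from $P$. The distribution $P$ need not be a product. We ask how large $L$ can be when the observations in fact come from $\Ps$.

The DRSD ambiguity set provides a certificate. If $Q$ takes values in $[0,1]$, then $L=V(\Ph^k,Q,\eps)-2/\sqrt k$ satisfies \eqref{eq:cert}. To see this, use the optimal $\lambda$ for $P$ in \eqref{eq:dual}. The inner maximum over $\supp P$ lies in $[0,1]$ and dominates the one over the sample, so Chebyshev's inequality applies. Our first result says that no certificate gains more than a doubling of the information budget.

\begin{proposition}\label{prop:square}
Fix $\eps,R,\delta>0$. For every $Q$ and every certificate with $k\le e^{Rd}$,
\[
\Prob_{\Ps}\big[L\le V(\Ps,Q,\Psi(\eps,2R)+\delta)\big]\ge0.9-o(1).
\]
\end{proposition}
\begin{proof}
By right-continuity, there is $R'>2R$ with $\Psi(\eps,R')\le\Psi(\eps,2R)+\delta/2$. Let $P$ be the empirical distribution of $N=\lfloor e^{R'd}\rfloor$ draws from $\Ps$. By Theorem \ref{thm:radius}(a), $V(P,Q,\eps)\le V(\Ps,Q,\Psi(\eps,2R)+\delta)$ with probability $1-o(1)$. A sample of size $k$ from $P$ repeats one of the $N$ indices with probability at most $k^2/N=o(1)$. Given that it does not, and after averaging over $P$, it is a sample from $\Ps$. Now average \eqref{eq:cert} over $P$.
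\end{proof}

For the function $s$ and $\eps\ge1/4$, Corollary \ref{cor:threshold} shows that the DRSD ambiguity set reaches the true value at $R=A(\eps)+I(\eps)$. Proposition \ref{prop:square} leaves room for halving both terms. We show that only the second can be halved.

\begin{theorem}\label{thm:optimal}
Consider the binary case with $Q=s$ and $1/4\le\eps<1/2$, so that the true value is $\frac12+\eps$. Let $R^\star=A(\eps)+\frac12I(\eps)$.
\begin{enumerate}[label=(\alph*)]
\item If $R<R^\star$, there is $\delta>0$ such that every certificate with $k\le e^{Rd}$ satisfies
$\Prob_{\Ps}[L\le\frac12+\eps-\delta]\ge0.9-o(1)$.
\item If $R>R^\star$ and $\delta>0$, then for all large $d$ there is a certificate with $k=\lfloor e^{Rd}\rfloor$ such that
$\Prob_{\Ps}[L\ge\frac12+\eps-\delta]=1-o(1)$.
\end{enumerate}
\end{theorem}

In the proofs, the \emph{level} $\Omega_m$ is the set of vectors with $m$ ones, and $w_m=\Ps(\Omega_m)$. For $m=(\frac12+a)d$, the standard entropy bounds give
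\[
e^{-A(|a|)d}/(d+1)\le w_m\le e^{-A(|a|)d}.
\]
A vector $\om$, or its level, is \emph{central} if $|s(\om)-\frac12|\le d^{-1/3}$. Central vectors have $\Ps$-measure $1-o(1)$.

\subsection{The Lower Bound}
We thin each high level as far as the birthday bound permits. A level that is observed about $n$ times is replaced by about $n^2$ random points.

\begin{proof}[Proof of Theorem \ref{thm:optimal}(a)]
Both $A$ and $A+I$ increase on $[\frac14,\frac12]$, and hence so does $A+I/2$. By continuity, there is $\eta\in(0,\eps)$ with
\begin{align}\label{eq:margin}
A(a)+\tfrac12I(a)\ge R+\eta\qquad\text{for all }a\in[\eps-\eta,\tfrac12].
\end{align}
Call a level \emph{high} if $m\ge(\frac12+\eps-\eta)d$. We obtain a random distribution $P$ from $\Ps$ by changing each high level as follows. If $kw_m<d^{-2}$, delete the level and give its mass to the zero vector. Otherwise, draw
\[
N_m=\lceil d^2(kw_m)^2\rceil\le2d^4(kw_m)^2
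\]
independent uniform points of $\Omega_m$, and divide the mass $w_m$ equally among them.

\emph{The sample does not reveal the change.} Generate each observation by choosing a level with the probabilities $w_m$ and, on a retained high level, a uniform index in $\{1,\ldots,N_m\}$. The probability of choosing some deleted level, or of choosing the same level and index twice, is at most
\[
\sum_{m\text{ deleted}}kw_m+\sum_{m\text{ high, retained}}(kw_m)^2/N_m=O(1/d).
\]
Outside this event, and after averaging over $P$, the observations are independent and uniform on their levels. Their joint distribution is thus within $O(1/d)$ of $(\Ps)^{\otimes k}$ in total variation.

\emph{Most central vectors cannot reach a high level efficiently.} Define the defect
\[
\Delta(\om,\om')=d^{-1}|\{i\mid\om_i=1,\ \om'_i=0\}|,\quad\text{so that}\quad\|\om-\om'\|=s(\om')-s(\om)+2\Delta(\om,\om').
\]
Let $\om\in\Omega_\ell$ be central, and let $m=(\frac12+a)d$ be high. The number of $\om'\in\Omega_m$ with $\Delta(\om,\om')\le\zeta$ is
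\[
\sum_{j\le\zeta d}\binom{\ell}{j}\binom{d-\ell}{m-\ell+j}\le e^{(h(2a)/2+\eta)d}=2^de^{-(A(a)+I(a)-\eta)d}.
\]
The inequality holds for a small fixed $\zeta\in(0,\frac12]$ and all large $d$, uniformly in $\ell$ and $m$, because $\binom nj\le e^{nh(j/n)}$ and $h$ is uniformly continuous. Since $|\Omega_m|=2^dw_m$, the expected number of such vectors among the $N_m$ drawn points is at most
\[
2d^4k^2w_m\,e^{-(A(a)+I(a)-\eta)d}\le2d^4e^{(2R-2A(a)-I(a)+\eta)d}\le2d^4e^{-\eta d},
\]
by \eqref{eq:margin}. Call $\om$ \emph{blocked} if it is central and $\Delta(\om,\om')>\zeta$ for every high $\om'\in\supp P$. The distributions $P$ and $\Ps$ agree on central vectors. Summing over $m$ and using Markov's inequality, we find that blocked vectors have $P$-measure $1-o(1)$, with probability $1-o(1)$.

\emph{The worst-case value drops.} Take $\lambda=1-\zeta$ in \eqref{eq:dual}. Then
\[
s(\om')-\lambda\|\om-\om'\|=\lambda s(\om)+\zeta s(\om')-2\lambda\Delta(\om,\om').
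\]
Let $\om$ be blocked and $\om'\in\supp P$. If $\om'$ is not high, this expression is at most $\frac12+\zeta(\eps-\eta)+d^{-1/3}$. If $\om'$ is high, it is at most $\frac12+\zeta/2-\zeta+d^{-1/3}$, which is smaller. For other $\om$ it is at most $1$. Hence, with probability $1-o(1)$,
\[
V(P,s,\eps)\le(1-\zeta)\eps+\tfrac12+\zeta(\eps-\eta)+o(1)=\tfrac12+\eps-\zeta\eta+o(1).
\]
Averaging \eqref{eq:cert} over $P$ proves the claim with $\delta=\zeta\eta/2$.
\end{proof}

\subsection{A Matching Certificate}
The DRSD ambiguity set moves the mass of an observation only if a destination for it has been observed. If a given destination suits a fraction $p$ of the sources, this requires about $1/p$ destinations. We show that about $1/\sqrt p$ destinations suffice to prove that suitable ones \emph{exist} for most sources. The reason is that, if many sources had none, the destinations would have to overlap too much on the remaining sources.

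Let $G$ be a bipartite graph with finite sides $\mathcal U$ and $\mathcal V$, in which every vertex is adjacent to a fraction $p>0$ of the other side. Fix $\beta\in(0,1)$ and $M\ge2$, and put
\[
n_1=\lceil M/p\rceil,\qquad n_2=\lceil M/\sqrt p\rceil,\qquad\eta=\beta/10.
\]
Draw $X_1,\ldots,X_{n_1}$ from a distribution $P_1$ on $\mathcal U$ and $Y_1,\ldots,Y_{n_2}$ from a distribution $P_2$ on $\mathcal V$, all independently. The \emph{sample graph} joins $i$ to $j$ when $X_i$ is adjacent to $Y_j$. Let $N_i$ be the degree of $i$ in this graph. The \emph{coverage test} accepts if all of the following hold:
\begin{enumerate}[label=(T\arabic*)]
\item every degree on both sides of the sample graph is at most $3M$;
\item $\sum_iN_i\ge(1-\eta)n_1n_2p$;
\item $\sum_iN_i(N_i-1)\le(1+\eta)n_1n_2(n_2-1)p^2$.
\end{enumerate}

\begin{lemma}\label{lem:test}
There is a constant $C$, depending only on $\beta$, with the following properties.
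\begin{enumerate}[label=(\alph*)]
\item If $P_1$ and $P_2$ are uniform, the test rejects with probability at most $C/M+(n_1+n_2)e^{-M/6}$.
\item If the vertices with no neighbor in $\supp P_2$ have $P_1$-measure at least $\beta$, the test accepts with probability at most $C/M$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{sect:proofs}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:optimal}(b)]
We may assume $\delta<1$. Let $\beta=\delta/4$, $M=d^2$ and $m=\lceil(\frac12+\eps)d\rceil$. For each central level $\ell$, join $\om\in\Omega_\ell$ to $\om'\in\Omega_m$ when $\om\le\om'$ componentwise. In this graph every vertex is adjacent to the fraction
\[
p_\ell=\binom{d-\ell}{m-\ell}\Big/\binom dm=e^{-I(\eps)d+o(d)}
\]
of the other side, where the estimate is uniform in $\ell$. Run the coverage test on the first $n_1$ observations in $\Omega_\ell$ and the first $n_2$ observations in $\Omega_m$. Count it as a rejection if there are too few observations. Set $L=\frac12+\eps-\delta$ if all these tests accept and at least $(1-\beta)k$ observations are central. Otherwise set $L=0$.

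To apply Lemma \ref{lem:test}, extend the sample to an infinite i.i.d.\ sequence. If both levels have positive probability, the successive observations in $\Omega_\ell$ and in $\Omega_m$ form independent i.i.d.\ sequences from the two conditional distributions. Our test accepts exactly when the test on these sequences accepts and its inputs arrive by time $k$.

\emph{Behavior under $\Ps$.} We have $I'(a)=\ln(a/(\frac12+a))<0$, the function $A$ is increasing, and $I(\frac14)<0.216<0.261<2A(\frac14)$. Hence $I(\eps)\le2A(\eps)$. It follows that
\[
R>I(\eps)\qquad\text{and}\qquad R-A(\eps)>\tfrac12I(\eps).
\]
The expected counts $kw_\ell=e^{Rd+o(d)}$ and $kw_m=e^{(R-A(\eps))d+o(d)}$ therefore exceed $n_1$ and $n_2$ by exponential factors. By Chebyshev's inequality, all tests have enough observations with probability $1-o(1)$. By Lemma \ref{lem:test}(a), each of the at most $d+1$ tests on the infinite sequences rejects with probability $O(d^{-2})$. The condition on central observations holds with probability $1-o(1)$. Thus $L=\frac12+\eps-\delta$ with probability $1-o(1)$.

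\emph{Validity.} Let $P$ be arbitrary. The value $L=0$ is always valid. It is returned with probability $1-o(1)$, uniformly in $P$, in each of three cases:
\begin{itemize}
\item central vectors have $P$-measure less than $1-2\beta$ (by Chebyshev's inequality);
\item $\Omega_m$ or some central level has $P$-measure zero;
\item in some central level, the vectors that lie below no point of $\Omega_m\cap\supp P$ have conditional measure at least $\beta$ (by Lemma \ref{lem:test}(b)).
\end{itemize}
If none of these cases occurs, a mass of at least $1-3\beta$ can be moved into $\Omega_m\cap\supp P$ at a cost of at most $\eps+2d^{-1/3}$ per unit. Moving the fraction $t=\eps/(\eps+2d^{-1/3})$ of this mass gives
\[
V(P,s,\eps)\ge t(1-3\beta)(\tfrac12+\eps)\ge\tfrac12+\eps-\delta
\]
for large $d$. Both possible values of $L$ are then valid. This proves \eqref{eq:cert}.
\end{proof}

\begin{remark}\label{rem:small}
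For $\eps<1/4$ we have not determined the optimal exponent. It is at least $\frac14\ln2$, by Proposition \ref{prop:square} and Corollary \ref{cor:threshold}. It is at most $A(\frac14)+\frac12I(\frac14)=(0.344\ldots)\ln2$. For the latter bound, run the tests with $m=\lceil3d/4\rceil$ and, in the last step of the proof, move only a fraction $4\eps-o(1)$ of the movable mass; the rest of it has $s=\frac12+o(1)$. The exponent $\frac12\ln2$ of the DRSD ambiguity set is therefore suboptimal for these radii as well.
\end{remark}

\section{Conclusions}\label{sect:conclusion}
For i.i.d.\ discrete components and the normalized $\ell_1$-norm, restricting a Wasserstein ball to $k$ observations imposes an information budget of $\ln k$ on the transport. We computed the radius that remains, uniformly over recourse functions, and showed that DRSD can need exponentially many iterations for this reason alone. On a linear instance with fair binary components and $1/4\le\eps<1/2$, the best use of the data halves the mutual information in the exponent and leaves the relative entropy unchanged.

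The matching certificate is built for that instance and is not an algorithm for general 2-DRLPs. The lower bounds of \S\ref{sect:any} apply to procedures that must be valid without structural knowledge of the support. If the support is known to be a product, $O(\ln d)$ observations reveal it with high probability under (A1). The optimal exponent for smaller radii, and the effective radius for other norms, remain open.

\appendix
\section{Proofs}\label{sect:proofs}

\begin{proof}[Proof of Proposition \ref{prop:dualPsi}]
Fix $\varphi$ and $x$. By the Gibbs variational principle, the maximum of
\[
\sum_y\pi(y\mid x)\big(\varphi(y)-\lambda|x-y|\big)-\tau\KL(\pi(\cdot\mid x)\,\|\,\mu)
\]
over conditional distributions is $\tau\ln\sum_y\mu(y)e^{(\varphi(y)-\lambda|x-y|)/\tau}$. Average over $x$, subtract $\E_\mu[\varphi]$, and maximize over $\varphi$. The Kantorovich--Rubinstein formula gives
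\[
\Gamma(\lambda,\tau)=\max\{a-\lambda D-\tau J\mid(D,J,a)\in\mathcal K\}.
\]
Let $H(\lambda)=\max\{a-\lambda D\mid(D,J,a)\in\mathcal K,\ J\le R\}$. The product coupling has $J=0<R$, so Lagrangian duality and continuity in $\tau$ give $H(\lambda)=\inf_{\tau>0}\{\tau R+\Gamma(\lambda,\tau)\}$.

The pairs $(tD,ta)$ with $t\in[0,1]$, $(D,J,a)\in\mathcal K$ and $J\le R$ form a compact convex set containing the origin. Since $\eps>0$, a second use of Lagrangian duality gives $\Psi(\eps,R)=\inf_{\lambda\ge0}\{\lambda\eps+H(\lambda)_+\}$. Substituting for $H$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:test}]
Let $\sigma_1(x)$ be the $P_2$-measure of the neighbors of $x\in\mathcal U$, and let $\sigma_2(y)$ be the $P_1$-measure of the neighbors of $y\in\mathcal V$. Call $x$ \emph{heavy} if $n_2\sigma_1(x)>6M$, and call $y$ \emph{heavy} if $n_1\sigma_2(y)>6M$. Write $(n)_j$ for the falling factorial, and put
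\[
q_1=\E_{P_1}[\sigma_1],\qquad q_2=\E_{P_1}[\sigma_1^2],\qquad B_1=\sum_iN_i,\qquad B_2=\sum_i(N_i)_2.
\]
Then $\E B_1=n_1n_2q_1$ and $\E B_2=n_1(n_2)_2q_2$, where $\E$ now refers to the samples of the test.

\emph{Variance bounds.} Consider any bipartite graph on $\mathcal U\times\mathcal V$ without heavy vertices. Then $\sigma_2\le6p$, and so $q_1\le6p$. Two edge indicators are independent unless they share an index. Hence $\Var B_1\le n_1n_2q_1(1+12M)$. Since $n_1p\ge M$ and $n_2\ge M$,
\begin{align}\label{eq:var1}
\Var B_1=O(1/M)\,(n_1n_2p)^2.
\end{align}
We claim that
\begin{align}\label{eq:var2}
\Var B_2=O(1/M)\,(\E B_2)^2\qquad\text{whenever }q_2\ge p^2.
\end{align}
In this case $\E B_2\ge M^3/2$. Let $\mathbf Y=(Y_1,\ldots,Y_{n_2})$. Given $X_i$, the degree $N_i$ is binomial with mean at most $6M$. The identity $((N)_2)^2=(N)_4+4(N)_3+2(N)_2$ then gives
\[
\E[\Var(B_2\mid\mathbf Y)]\le n_1\E[((N_1)_2)^2]\le(6M+2)^2\,\E B_2=O(1/M)(\E B_2)^2.
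\]
Next, $\E[B_2\mid\mathbf Y]=n_1\sum_{j\ne l}\kappa(Y_j,Y_l)$, where $\kappa(y,y')\le6p$ is the $P_1$-measure of the common neighbors of $y$ and $y'$. The function $\bar\kappa(y)=\E[\kappa(y,Y_1)]$ is the $P_1$-integral of $\sigma_1$ over the neighbors of $y$. By the Cauchy--Schwarz inequality, $\bar\kappa\le\sqrt{6pq_2}$. Both $\kappa$ and $\bar\kappa$ have mean $q_2$. Counting pairs of terms that share one or two indices, we obtain
\[
\Var\sum_{j\ne l}\kappa(Y_j,Y_l)\le4(n_2)_3\,q_2\sqrt{6pq_2}+2(n_2)_2\cdot6pq_2.
\]
After division by $((n_2)_2q_2)^2$, this is $O\big(1/(n_2\sqrt p)+1/(n_2^2p)\big)=O(1/M)$. The law of total variance now proves \eqref{eq:var2}.

(a) Here $\sigma_1\equiv p$ and $\sigma_2\equiv p$. Every degree in the sample graph is binomial with mean at most $2M$, so no vertex is heavy. By the Chernoff bound, each degree exceeds $3M$ with probability at most $e^{-M/6}$. Since $q_1=p$ and $q_2=p^2$, Chebyshev's inequality with \eqref{eq:var1} and \eqref{eq:var2} shows that (T2) or (T3) fails with probability $O(1/(\eta^2M))$.

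(b) Suppose that some $X_i$ is heavy. Conditional on all the $X_i$, the degree of the first heavy one is binomial with mean above $6M$. It is at most $3M$ with probability at most $e^{-3M/4}$. The same holds for the $Y_j$. Thus the probability that (T1) holds and a heavy vertex is sampled is at most $2e^{-3M/4}$.

Delete from $G$ all edges at heavy vertices. This leaves the sample graph unchanged unless a heavy vertex is sampled. It therefore suffices to bound the probability that (T2) and (T3) both hold in the reduced graph. This graph has no heavy vertices, and it still has $P_1(\sigma_1=0)\ge\beta$.

If $q_1<(1-2\eta)p$, then (T2) holds with probability $O(1/(\eta^2M))$ by \eqref{eq:var1}. Otherwise, the Cauchy--Schwarz inequality and $\eta<1/10$ give
\[
q_2\ge\frac{q_1^2}{1-\beta}\ge(1-4\eta)(1+10\eta)p^2\ge(1+2\eta)p^2.
\]
Then (T3) requires $B_2\le\frac{1+\eta}{1+2\eta}\E B_2$, which has probability $O(1/(\eta^2M))$ by \eqref{eq:var2}.
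\end{proof}

\end{document}
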